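# APPROXIMATIONS OF DYNAMIC PROGRAMS UNDER DOEBLIN'S CONDITION: FINITE MODELS WHOSE SIZE DOES NOT DEPEND ON THE DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

Discounted dynamic programs are considered with a general state space, $A<\infty$ actions and one-step returns in $[0,1]$. They include Markov decision processes and zero-sum stochastic games. Every transition law is assumed to have a component of mass $\beta$ whose normalized density, with respect to one probability measure, is at most $D$. No ergodicity is assumed. A random subset of $O(D\log(2AD))$ states is shown to carry, with high probability, a monotone contraction model whose solution extends to within relative error $\epsilon$, plus any prescribed additive error, of the optimal return function. The number of states depends on neither the discount factor nor the accuracy. The extension takes a number of passes over the original model that is linear in $1/\epsilon$ and polylogarithmic in the horizon and the additive accuracy. A deterministic construction by successive refinement stops after at most $32AD\log D$ refinements. A second random construction reduces solution to any precision to a contraction problem of polylogarithmic dimension. Together with the recent polynomial-time algorithm for sup-norm contractions, it solves finite Markov decision processes and turn-based games with fixed $D$ and $\beta$, with high probability, in a nearly linear number of arithmetic operations.

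**1. Introduction and summary.** Whitt (1978, Theorem 5.1) proved that every monotone contraction model can be approximated by finite models. His construction has two drawbacks. It partitions the model using the optimal return function $f$, which is the unknown. It also needs more states as the accuracy increases and as the discount factor $c$ approaches one. For the first drawback he proposed, without analysis, building each partition from the solution of the preceding model.

We remove both drawbacks for models with finitely many actions and bounded nonnegative returns that satisfy Doeblin's condition (2.2). The condition holds, for example, when transition densities are bounded by $D$, or when the transition matrix has rank $D$. It allows several closed classes, classes that change with the policy, and arbitrarily rare passages between classes.

Write $H=(1-c)^{-1}$. Under these assumptions there are three results.

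1. With probability $1-\alpha$, a random subset of $\lceil 16D\log(8AD/\alpha)\rceil$ states suffices, whatever the values of $c$ and of the accuracy (Theorem 5.1). Models of this form can require $D$ states.
2. A version of Whitt's proposal terminates after at most $32AD\log D$ refinements. Moreover, one finite partition serves for all return structures and all discount factors (Theorem 5.2).
3. Estimates of $f$ on a random subset of polylogarithmic size can be extended to all states without enlarging their error, apart from a prescribed additive term (Theorem 6.1). Given a polynomial-time solver for sup-norm contractions, finite models can therefore be solved with an amount of arithmetic linear in their size and polynomial in $D$, $1/\beta$ and logarithms of the other parameters (§7).

Our extensions are not piecewise constant. They are computed by iterations on the original model whose length depends only polylogarithmically on $H$. The smaller models use medians, so they are generally not Markov decision processes.

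The model is defined in §2. The inequality that replaces the usual factor $H$ by $D\log H$ is proved in §3. The smaller models are defined in §4 and constructed in §5. High precision is treated in §6 and running time in §7. Limitations are collected in §8.

The closest earlier construction is that of Rust (1997), who also samples states and weights them by transition densities. His sample size grows polynomially with $H$ and with the accuracy, as do the grids of Chow and Tsitsiklis (1991). Bertsekas and Castañon (1989) introduced adaptive aggregation for problems with several ergodic classes. Van Roy (2006) improved the dependence on $H$ for a given partition by choosing its weights. Akian et al. (2019) remove the slow mode when there is a renewal state. Lee et al. (2025) remove several slow modes for a fixed policy, and one under control.

For finite Markov decision processes with $I$ nonzero transition probabilities, the best general running times known to us are, up to logarithms, $I+|S|AH^2$ (Jin et al. 2024) and $|S|^2A+|S|^{2.5}$ (van den Brand et al. 2021). For sup-norm contractions, Chen, Li and Yannakakis (2024) obtained polynomial query complexity and Soleymani and Farina (2026) quasipolynomial time. Fearnley (2026) presents a polynomial-time algorithm, which he credits to OpenAI. Applied directly, these methods work in dimension $|S|$. Our contribution is the reduction of the dimension.

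**2. The model.** Let $S$ be a measurable space and let $Z=S\times\{1,\dots,A\}$. For $z\in Z$, let $q_z$ be a transition probability on $S$, and put $Qv(z)=\int v\,dq_z$. The *local income function* is a map $h:S\times\mathbb R_+^A\to\mathbb R_+$, measurable in $s$. For some $c\in(0,1)$ we assume:

(B) *Boundedness.* $h(s,0)\le1$.

(M) *Monotonicity.* $h(s,y)\le h(s,y')$ if $y\le y'$.

(C) *Contraction.* $h(s,y+t)\le h(s,y)+ct$ for scalars $t\ge0$.

(SH) *Subhomogeneity.* $h(s,\lambda y)\le\lambda h(s,y)$ for $\lambda\ge1$.

These hold if $h(s,y)$ is the maximum or minimum over $a$ of $r(s,a)+cy_a$, with $0\le r\le1$. They also hold if $a$ ranges over pairs of actions and $h(s,y)$ is the value of the matrix game with these entries.

For $W:Z\to\mathbb R_+$, write $hW(s)=h(s,W(s,\cdot))$. All functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. The operator $F=hQ$ is a monotone contraction in the sense of Denardo (1967). It preserves the set $V$ of functions from $S$ to $[0,H]$. Its fixed point $f\in V$ is the *optimal return function*. For $u\ge0$ and scalars $t\ge0$, iteration of $F$ gives

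$$Fu\le u+t\ \Rightarrow\ f\le u+tH,\qquad Fu\ge u-t\ \Rightarrow\ f\ge u-tH. \tag{2.1}$$

The same is true of any monotone contraction with modulus $c$.

Throughout we assume *Doeblin's condition*. There are a probability measure $\mu$, constants $\beta\in(0,1]$ and $D\ge1$, and probability measures $p_z$ with jointly measurable densities $g(z,\cdot)=dp_z/d\mu$, such that

$$q_z\ge\beta p_z\quad\text{and}\quad g(z,\cdot)\le D\qquad\text{for all }z\in Z. \tag{2.2}$$

Put $Pv(z)=\int v\,dp_z$.

REMARKS. (1) The classical form of the condition says that $\mu(E)\le\theta$ implies $q_z(E)\le1-\theta$. On a countably generated space it gives (2.2) with $\beta=\theta$ and $D=\theta^{-2}$: take $p_z$ proportional to $\min(q_z,\mu/\theta)$.

(2) If $S$ is finite, one can take $\beta=1$ and $D=\sum_s\max_z q_z(s)$. This $D$ is at most the rank of the matrix with rows $q_z$. Indeed, by Cramer's rule every row is a combination, with coefficients in $[-1,1]$, of a row basis of maximal volume.

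For a probability measure $\nu$ and $0<u<1$, let $\operatorname{qu}_u(v;\nu)=\min\{t:\nu(v\le t)\ge u\}$, and let $\operatorname{med}=\operatorname{qu}_{1/2}$. Quantiles are monotone in $v$ and commute with continuous strictly increasing maps. Call a number $t$ *central* for $v$ at $z$ if

$$p_z(v\le t)\ge\tfrac14\quad\text{and}\quad p_z(v\ge t)\ge\tfrac14 .$$

**3. Comparing means with central values.** We shall move each expectation $Qw(z)$ a fraction $\delta$ of the way toward a central value. The direct bound on the resulting error contains the factor $\delta H$. We avoid it by applying a concave map to $w$, so that the gain in Jensen's inequality pays for the move.

Fix $\epsilon\in(0,\frac12]$ and $\eta\in(0,1]$, and set

$$J=\lfloor\log_2(H/\eta)\rfloor+1,\qquad \delta=\frac{\beta\epsilon}{640DJ}. \tag{3.1}$$

LEMMA 3.1. *For each $w\in V$ there is a concave function $\phi$ on $\mathbb R_+$, with $\phi(0)=0$ and slopes in $[1,1+\epsilon]$, having the following property. Let $\bar w=Qw$ and $\gamma=\phi(\bar w)-Q\phi(w)\ge0$. Then, for all $z$ and $t$,*

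(a) *$p_z(w\le t)\ge\frac14$ implies $\gamma(z)\ge2\delta[(\bar w(z)-t)_+-\eta]$;*

(b) *$p_z(w\ge t)\ge\frac14$ implies $\gamma(z)\ge2\delta[(t-\bar w(z))_+-\eta]$.*

PROOF. Let $k=\lceil8D\rceil$. Form a grid from $0$, $H$ and the numbers $\operatorname{qu}_{j/k}(w;\mu)$, $0<j<k$. It has at most $10D$ points. The event that $w$ lies strictly between two given consecutive grid points has $\mu$-measure at most $1/k$, and hence $p_z$-measure at most $1/8$.

Let $\mathcal B$ be the set of positive numbers $a\pm2^i\eta$, with $a$ in the grid and $0\le i<J$. Then $|\mathcal B|\le20DJ$. Define

$$\phi(t)=t+\frac{\epsilon}{20DJ}\sum_{b\in\mathcal B}\min(t,b).$$

Fix $z$ and omit it from the notation. We have $\gamma=\epsilon(20DJ)^{-1}\sum_b\gamma_b$, where $\gamma_b=Q(b-w)_+$ if $b\le\bar w$ and $\gamma_b=Q(w-b)_+$ if $b\ge\bar w$.

For (a), we may suppose $\bar w-t>\eta$, so that $0\le t<H$. Let $a$ be the largest grid point not exceeding $t$. Then $p_z(w\le a)\ge1/8$, so $q_z(w\le a)\ge\beta/8$. Since $d=\bar w-a\in(\eta,H]$, there is an $i$ with $0\le i<J$ and $d/2<2^i\eta\le d$. For $b=a+2^i\eta\le\bar w$ we obtain

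$$\gamma_b\ge\beta d/16\ge\beta(\bar w-t)/16 .$$

By (3.1), this proves (a).

For (b), suppose $t-\bar w>\eta$. Take the smallest grid point $a\ge t$, put $d=a-\bar w$, and choose $i$ as before. Then $b=a-2^i\eta\ge\bar w\ge\beta a/8>0$, and again $\gamma_b\ge\beta d/16$. ∎

Put $\psi(t)=2t-\phi(t)$. This function is convex, vanishes at zero and has slopes in $[1-\epsilon,1]$. It satisfies $Q\psi(w)=\psi(\bar w)+\gamma$.

LEMMA 3.2. *For $W\ge0$, $h\phi(W)\le\phi(hW)$ and $h\psi(W)\ge\psi(hW)$.*

PROOF. Fix $s$, and let $y=W(s,\cdot)$ and $u=h(s,y)$. Choose $\lambda\in[1,1+\epsilon]$ and $b\ge0$ with $\phi(t)\le\lambda t+b$ for all $t$, with equality at $u$. Then $h(s,\phi(y))\le\lambda u+b=\phi(u)$. Also $\psi(y)+b\ge(2-\lambda)y$, so

$$h(s,\psi(y))+b\ge h(s,(2-\lambda)y)\ge(2-\lambda)u=\psi(u)+b.\qquad∎$$

REMARK. The numbers $\gamma_b$ are the discrete local times of Tanaka's formula. Perturbation bounds free of the horizon were obtained by O'Cinneide (1993) and Solan (2003), with constants that grow with the number of states.

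**4. Smaller models.** A *frame* of size $M$ consists of probability measures $\nu_1,\dots,\nu_M$ on $S$ and probability vectors $\pi_z$ on $\{1,\dots,M\}$, measurable in $z$. It determines a projection $X$ from functions on $S$ to $\mathbb R^M$, and a map $\ell$ from $\mathbb R^M$ to functions on $Z$:

$$(Xv)_j=\operatorname{med}(v;\nu_j),\qquad \ell x(z)=\operatorname{med}(x;\pi_z).$$

Let $E(v)$ be the set of states $s$ such that, for some $a$, the number $\ell Xv(s,a)$ is not central for $v$ at $(s,a)$. The frame *fits* $v$ if $\mu(E(v))\le1/(4D)$.

Over a long horizon, even a very small exceptional set could dominate the error. We remove its effect by trimming. For real functions $v,v'$ on $S$, define

$$R(v,v')(z)=Qv(z)+\beta\int_{1/4}^{3/4}\operatorname{qu}_u(v'-v;p_z)\,du. \tag{4.1}$$

LEMMA 4.1. (a) *$R$ is nondecreasing in both arguments, $R(0,0)=0$, and for scalars $t,t'$,*

$$R(v+t,v'+t')=R(v,v')+(1-\beta/2)t+\beta t'/2 .$$

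(b) *Let $\mu(E)\le1/(4D)$. If $v\le w$ everywhere and $v'\le w$ off $E$, then $R(v,v')\le Qw$. The same holds with these three inequalities between functions reversed.*

PROOF. In (a), only monotonicity in $v$ needs an argument. Increase $v$ by a function $d\ge0$. Every quantile of $v'-v$ then weakly decreases, and the decreases integrate over $(0,1)$ to $Pd$. So the second term of (4.1) falls by at most $\beta Pd$, while the first rises by $Qd\ge\beta Pd$.

For (b), we have $R(v,v')\le R(w,v')$. Since $p_z(E)\le1/4$, the quantiles of $v'-w$ at levels below $3/4$ are nonpositive. In the reversed case, those at levels above $1/4$ are nonnegative. ∎

For nonnegative $W$ and $x$, let

$$T(W,x)=R\big(hW,\ h((1-\delta)W+\delta\,\ell x)\big). \tag{4.2}$$

This map is monotone, preserves the range $[0,H]$, and for $t,t'\ge0$ satisfies

$$T(W+t,x+t')\le T(W,x)+c(1-\beta\delta/2)t+c\beta\delta t'/2. \tag{4.3}$$

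Hence $T(\cdot,x)$ has a unique fixed point $W_x$. The *extension* $e$ and the *smaller model* $\tilde F$ are

$$e(x)=hW_x,\qquad \tilde Fx=Xe(x),\qquad x\in[0,H]^M.$$

The function $W_x$ is nondecreasing in $x$, and (4.3) gives $W_{x+t}\le W_x+t$. Thus $\tilde F$ is a monotone contraction with modulus $c$ on $M$ states. Let $\tilde f$ be its fixed point.

The modulus of $T(\cdot,x)$ is below $1-\beta\delta/2$. Consequently $e(x)$ is obtained to within $\eta$ by

$$O\big(D\beta^{-2}\epsilon^{-1}\log^2(2H/\eta)\big) \tag{4.4}$$

applications of $T$. Each application is one pass over the original model.

THEOREM 4.1. *Let $v=e(\tilde f)$.*

(a) *If the frame fits $f$, then $|v-f|\le\epsilon f+\eta H$ at every state.*

(b) *If the frame fits $v$, then $|v-f|\le\epsilon v+\eta H$ at every state.*

PROOF. The operator $UW=T(W,XhW)$ is a monotone contraction with modulus $c$. Its fixed point is $W_{\tilde f}$.

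(a) Apply Lemma 3.1 to $w=f$, so that $f=h\bar w$. Put $t=\ell Xf$ and

$$W=Q\phi(f)=\phi(\bar w)-\gamma .$$

Lemma 3.2 gives $hW\le\phi(f)$, and therefore $\ell XhW\le\phi(t)$. At pairs $(s,a)$ with $s\notin E(f)$, Lemma 3.1(b) and the inequality $2(1-\delta)\ge1+\epsilon$ give

$$(1-\delta)W+\delta\phi(t)\le\phi(\bar w)-(1-\delta)\gamma+\delta(1+\epsilon)(t-\bar w)_+\le\phi(\bar w)+\eta .$$

So the second argument of $R$ in $UW$ is at most $\phi(f)+\eta$ off $E(f)$. By Lemma 4.1(b), $UW\le W+\eta$. Applying (2.1) to $U$ gives $W_{\tilde f}\le W+\eta H$. Hence

$$v\le\phi(f)+\eta H\le(1+\epsilon)f+\eta H .$$

For the lower bound take $W=Q\psi(f)=\psi(\bar w)+\gamma$. Now $hW\ge\psi(f)$ and $\ell XhW\ge\psi(t)$. Off $E(f)$, Lemma 3.1(a) gives

$$(1-\delta)W+\delta\psi(t)\ge\psi(\bar w)+(1-\delta)\gamma-\delta(\bar w-t)_+\ge\psi(\bar w)-\eta .$$

It follows as before that $UW\ge W-\eta$, and so $v\ge\psi(f)-\eta H\ge(1-\epsilon)f-\eta H$.

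(b) Put $W=W_{\tilde f}$, $t=\ell Xv$ and $W'=(1-\delta)W+\delta t$. Then $W=R(v,hW')$. Let $Y=\min(W,W')$ at pairs whose state lies outside $E(v)$, and let $Y=W$ elsewhere. Apply Lemma 3.1 to $w=hY$.

We have $w\le v$ everywhere and $w\le hW'$ off $E(v)$. Lemma 4.1(b) therefore gives $W\ge\bar w$. Thus $Y\ge\bar w$ on $E(v)$. Off $E(v)$ we have

$$Y\ge\bar w-\delta(\bar w-t)_+\qquad\text{and}\qquad p_z(w\le t(z))\ge p_z(v\le t(z))\ge\tfrac14 .$$

The slopes of $\phi$ are at most $2$, so Lemma 3.1(a) yields, at all pairs,

$$Q\phi(w)=\phi(\bar w)-\gamma\le\phi(Y)+\eta .$$

By Lemma 3.2, $F\phi(w)\le\phi(w)+\eta$. By (2.1), $f\le\phi(w)+\eta H\le(1+\epsilon)v+\eta H$.

For the lower bound, redefine $Y$ with the maximum in place of the minimum, and again put $w=hY$. Now $w\ge v$ and $W\le\bar w$. Thus $Y\le\bar w$ on $E(v)$. Off $E(v)$ we have $Y\le\bar w+\delta(t-\bar w)_+$ and $p_z(w\ge t(z))\ge1/4$. Lemma 3.1(b) gives $Q\psi(w)\ge\psi(Y)-\eta$. Hence $F\psi(w)\ge\psi(w)-\eta$, and $f\ge(1-\epsilon)v-\eta H$. ∎

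REMARK. The hypothesis of (b) can be checked without knowing $f$, and the proof supplies policies. In a Markov decision process or game, a maximizer who acts greedily with respect to the last function $\psi(w)$ secures at least $(1-\epsilon)v-\eta H$. This follows from (2.1), applied with that policy fixed. A minimizer uses $\phi(w)$ from the upper bound in the same way.

**5. Choosing the frame.** Draw $s_1,\dots,s_M$ independently from $\mu$. Let $\nu_j$ be the unit mass at $s_j$. Let $\pi_z(j)$ be proportional to $g(z,s_j)$, with equal weights if all these numbers vanish. We call this the *sampled frame*. Its projection $X$ is restriction to the sample.

THEOREM 5.1. *Consider any model satisfying the assumptions of §2. Let $0<\alpha<1$ and $M\ge16D\log(8AD/\alpha)$. With probability at least $1-\alpha$, the sampled frame has the following property. For all $\epsilon\in(0,\frac12]$ and $\eta\in(0,1]$, the corresponding $M$-state model satisfies*

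$$|e(\tilde f)(s)-f(s)|\le\epsilon f(s)+\eta H\qquad\text{for all }s\in S.$$

We use the following lemma here and in §6.

LEMMA 5.1. *For each function $d$ on $S$ and each $z$, there are functions $\xi^+,\xi^-$ on $S$ with*

$$|\xi^\pm|\le D,\qquad\int(\xi^\pm)^2d\mu\le D,\qquad\int\exp\Big(\frac{\xi^\pm}{4D}\Big)d\mu\le1-\frac1{16D},$$

*and with the following property. If the median of $d$ over a finite list of states, weighted by $g(z,\cdot)$, is not central for $d$ at $z$, then $\xi^+$ or $\xi^-$ has nonnegative sum over the list.*

PROOF OF LEMMA 5.1. The central values form an interval $[t^-,t^+]$. The sets $E^+=\{d>t^+\}$ and $E^-=\{d<t^-\}$ have $p_z$-measure at most $1/4$. Put $\xi^\pm=g(z,\cdot)(2\cdot1_{E^\pm}-1)$.

If the median is not central, then either all weights vanish or one of these sets carries at least half the weight. In both cases one of the sums is nonnegative. The first two bounds follow from $g\le D$ and $\int g\,d\mu=1$. The third follows from $\int\xi^\pm d\mu\le-1/2$ and the inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$. ∎

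PROOF OF THEOREM 5.1. Take $d=f$. By Lemma 5.1 and Markov's inequality, $\ell Xf(z)$ fails to be central with probability at most $2\exp(-M/(16D))$. The expectation of $\mu(E(f))$ is therefore at most $2A\exp(-M/(16D))\le\alpha/(4D)$. So the frame fits $f$ with probability at least $1-\alpha$. This event does not involve $\epsilon$ or $\eta$. Apply Theorem 4.1(a). ∎

REMARK. Frames can require $D$ states. Let $S=\{1,\dots,D\}$, with every state absorbing, $\mu$ uniform, $A=\beta=1$ and $h(s,y)=4^{-s}+cy$. Fix $\epsilon$, put $\eta=1/H$ and let $c\to1$. The equation for $W_x$ reads

$$(c\delta/2)(\ell x-W_x)=(1-c)W_x-4^{-s}.$$

Hence each value of $e(x)$ is within $O(\log H)$ of a coordinate of $x$. Since $f(s)=4^{-s}H$, the conclusion of Theorem 5.1 forces $M\ge D$.

We now turn to successive refinement. Consider frames given by a partition $Z_1,\dots,Z_M$ of $Z$, with $\pi_z$ the unit mass at $j$ for $z\in Z_j$. Begin with $M=1$ and $\nu_1=\mu$.

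To *refine* such a frame by a function $v$, put $x=Xv$ and split each $Z_j$ into

$$\{z\in Z_j:p_z(v>x_j)>\tfrac34\},\qquad\{z\in Z_j:p_z(v<x_j)>\tfrac34\},$$

and the remainder. Discard empty parts. The remainder keeps $\nu_j$. The first part receives $\nu_j$ multiplied by $3$ on $\{v>x_j\}$ and renormalized. The second part is treated likewise, using $\{v<x_j\}$.

THEOREM 5.2. *Under the assumptions of §2, suppose that the frame is refined only by functions that it does not fit. Then there are at most $32AD\log D$ refinements, and its size never exceeds*

$$(1+64AD\log D)^{8\log D}.$$

*In particular:*

(a) *Refining by the current solution $e(\tilde f)$, until the frame fits that solution, ends within these bounds. The final solution satisfies Theorem 4.1(b).*

(b) *There is a frame of at most this size, depending only on $p$ and $\mu$, for which both conclusions of Theorem 4.1 hold for every admissible $h$, $q$, $c$, $\epsilon$ and $\eta$.*

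PROOF. Say that $z$ *moves* if it falls in one of the first two parts. This happens exactly when $\ell Xv(z)$ is not central. Follow the relative entropy of $p_z$ with respect to the measure attached to the part containing $z$. It is nonnegative, and initially at most $\log D$.

When $z$ moves, the set whose weight is tripled has $p_z$-measure above $3/4$ and $\nu_j$-measure at most $1/2$. The relative entropy therefore falls by at least

$$\tfrac34\log3-\log2>\tfrac18 .$$

Otherwise it is unchanged. Thus each pair moves at most $8\log D$ times.

Sum the number of moves over $a$ and integrate over $s$ with respect to $\mu$. The result is at most $8A\log D$, and each refinement increases it by more than $1/(4D)$. The number $n$ of refinements is therefore at most $32AD\log D$.

A part is identified by a word of length $n$ in the letters $0,+,-$, with at most $8\log D$ nonzero letters. There are at most $(2n+1)^{8\log D}$ such words.

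Part (a) follows at once. For (b), keep refining as long as there is any function that the frame does not fit. The final frame fits every function. ∎

REMARK. The update is the multiplicative weights rule; see Arora, Hazan and Kale (2012). The stopping argument resembles the weak regularity lemma of Frieze and Kannan (1999). Part (a) follows Whitt's proposal in using the previous solution to form the next partition. It makes no claim about that proposal with his piecewise constant models.

**6. Extensions that do not enlarge errors.** The cost (4.4) is proportional to $1/\epsilon$. We now remove this factor by letting the subset grow polylogarithmically. Assumption (SH) is not used in this section or the next.

Let $\eta\in(0,1]$ and $\alpha\in(0,1)$, and put

$$\theta=\frac\beta4,\quad\rho=\beta\theta,\quad\zeta=\frac{\rho\eta}{DH},\quad L=\Big\lceil\frac1\rho\log\frac{2H}\eta\Big\rceil,\quad m=\Big\lceil128D\log\frac{4AL}{\zeta\alpha}\Big\rceil .$$

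Let $M$ be the least positive integer with

$$M\ge1024D\Big(Lm\log\frac{3HM}{\eta}+\log\frac{4A}{\zeta\alpha}\Big). \tag{6.1}$$

Then

$$M=O\Big(D^2\beta^{-2}\log^3\frac{2ADH}{\alpha\beta\eta}\Big). \tag{6.2}$$

Draw $s_1,\dots,s_M$ independently from $\mu$, and write $x^*=(f(s_1),\dots,f(s_M))$.

Given $x\in[0,H]^M$, start from $v=0$ and repeat the following three steps $L$ times.

1. Draw $m$ indices independently and uniformly from $\{1,\dots,M\}$. For each drawn index $i$, record $x_i-v(s_i)$, rounded toward zero to a multiple of $\eta$.
2. For each $z$, let $y(z)$ be the median of the $m$ recorded numbers with weights $g(z,s_i)$. Use equal weights if these all vanish.
3. Put $v^0=hQv$ and $v^1=h[Qv+\theta y]$, where the brackets denote truncation to $[0,H]$. Replace $v$ by $h\big((Q-\beta P)v^0+\beta Pv^1\big)$.

All iterates lie in $V$. Let $\hat e(x)$ be the last one.

THEOREM 6.1. *Assume (B), (M), (C) and (2.2). With probability at least $1-\alpha$, the sample has the following property. For each $x\in[0,H]^M$, with probability at least $1-\alpha$ over the indices drawn in step 1,*

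$$\|\hat e(x)-f\|\le c\|x-x^*\|+3\eta. \tag{6.3}$$

The norm on the left is over all of $S$, while the norm on the right is over the sample. The vector $x$ may depend on the sample in any way.

PROOF. Consider one repetition. Put $d=f-v$ and $\Delta=\|x-x^*\|$. Let $t(z)$ be the weighted median of $d$ over the drawn states. Then $|y(z)-t(z)|\le\Delta+\eta$.

Call a state $s$ *bad* if, for some $a$, the number $t(s,a)$ is not central for $d$ at $(s,a)$. We first show that (6.3) holds if, in every repetition, the bad states have $\mu$-measure at most $\zeta$.

If $t(z)$ is central, then $q_z(d\le t(z))\ge\theta$ and $q_z(d\ge t(z))\ge\theta$. Hence $|Qd(z)-\theta t(z)|\le(1-\theta)\|d\|$. At states that are not bad we therefore have

$$|v^1-f|\le(1-\theta)\|d\|+\theta(\Delta+\eta).$$

At all states, $|v^1-f|\le H$ and $|v^0-f|\le\|d\|$. The kernel $Q-\beta P$ is nonnegative and has mass $1-\beta$. So the error of the next iterate is at most

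$$c\big[(1-\rho)\|d\|+\rho(\Delta+\eta)+\beta D\zeta H\big]\le(1-\rho)\|d\|+\rho(c\Delta+2\eta).$$

Since $(1-\rho)^LH\le\eta$, inequality (6.3) follows.

It remains to control the bad states. The difficulty is that $v$ depends on the sample. However, $v$ is determined by its *record*, the list of indices and rounded numbers from earlier repetitions, together with the states at those indices. Put $n=Lm$. A record names at most $n$ indices, and there are at most $(3HM/\eta)^n$ records.

Fix a record and condition on the states that it names. This fixes $d$. The other $M'\ge M-n$ states remain independent with law $\mu$. By (6.1), $M\ge66Dn$, so $M'\ge M/2$.

Fix $z$ and one of the two functions $\xi$ of Lemma 5.1. Put $\omega=\exp(\xi/(4D))-1$. Then

$$|\omega|\le\tfrac12,\qquad\int\omega^2d\mu\le\frac1{4D},\qquad\int\omega\,d\mu\le-\frac1{16D}.$$

It follows that $\int\exp(\omega/8)\,d\mu\le\exp(-1/(256D))$. By Markov's inequality, the sum of $\omega$ over the $M'$ other states exceeds $-M'/(64D)$ with probability at most $\exp(-M/(1024D))$. Outside this event,

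$$\sum_{i=1}^M\omega(s_i)\le-\frac{M-n}{64D}+\frac n2\le-\frac M{128D}. \tag{6.4}$$

Consider the set of states $s$ at which (6.4) fails for some action and some sign. Its $\mu$-measure exceeds $\zeta/2$ with probability at most $(4A/\zeta)\exp(-M/(1024D))$. Sum over records and use (6.1). With probability at least $1-\alpha$, this set has measure at most $\zeta/2$ for every record.

Fix such a sample, any $x$, and the history before a repetition. The new indices are independent of that history. Whenever (6.4) holds, the sum of $\xi$ over the newly drawn states is nonnegative with probability at most

$$\Big(1+\frac1M\sum_i\omega(s_i)\Big)^m\le\exp(-m/(128D)).$$

Hence the additional bad states have measure above $\zeta/2$ with probability at most $(4A/\zeta)\exp(-m/(128D))\le\alpha/L$. Summing over the $L$ repetitions completes the proof. ∎

REMARK. Correcting an iteration from observations at a few points is the nudging method of data assimilation; see Azouani, Olson and Titi (2014). Counting records is the sample compression argument of Littlestone and Warmuth (1986). What matters here is that the coefficient in (6.3) is $c$.

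**7. Running time.** A *solver* is a deterministic algorithm that is given $M$, $c$, $\eta$ and an oracle for a sup-norm contraction $G$ of $[0,H]^M$ with modulus $c$. It must return $x$ with $\|Gx-x\|\le\eta$.

Let $S$ be finite. Suppose that $q$, $p$, $\mu$, $\beta$ and $D$ are given explicitly, and that $q$ has $I$ nonzero entries. For $\beta=1$, the other data can be computed from $q$ in $O(I)$ operations. Arithmetic operations, comparisons, roundings and random draws have unit cost.

THEOREM 7.1. *Assume (B), (M), (C) and (2.2), and let $M$ and $L$ be as in §6. Suppose a solver in dimension $M$ uses at most $K\ge1$ queries and $\tau$ other operations. Then a function $v$ with $\|v-f\|\le4\eta H$ can be computed with probability at least $1-(K+2)\alpha$. The computation uses $\tau+O(KM(I+K))$ operations and $O(KL|S|)$ evaluations of $h$.*

PROOF. The restriction of $\hat e$ to the sample need not be a contraction, so we adjust its values as they are requested. When the solver asks about $x$, compute $\hat e(x)$ with fresh random indices. Answer with the vector $Gx$ whose $i$th coordinate is the point nearest to $\hat e(x)(s_i)$ in the interval

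$$\Big[\max_{x'}\big((Gx')_i-c\|x-x'\|\big),\ \min_{x'}\big((Gx')_i+c\|x-x'\|\big)\Big]. \tag{7.1}$$

Here $x'$ ranges over earlier queries. For the first query the interval is the whole line.

By induction and the triangle inequality, the interval is nonempty, the answers lie in $[0,H]^M$, and $\|Gx-Gx'\|\le c\|x-x'\|$. Any finite set of such answers extends to a contraction of the whole cube: extend each coordinate by the theorem of McShane (1934), then truncate. The solver therefore stops within its bounds.

Treat its output $\hat x$ as one more query. The solver would have behaved identically on a contraction extending all the answers, including this last one. Hence $\|G\hat x-\hat x\|\le\eta$.

With probability at least $1-(K+2)\alpha$, inequality (6.3) holds in every call. We claim that every answer then satisfies

$$\|Gx-x^*\|\le c\|x-x^*\|+3\eta. \tag{7.2}$$

Write $b$ for the right side. If (7.2) holds for earlier queries, then the lower end of (7.1) is at most $x_i^*+b$ and the upper end is at least $x_i^*-b$. By (6.3), $\hat e(x)(s_i)$ lies in $[x_i^*-b,x_i^*+b]$. So does the point of (7.1) nearest to it. This proves the claim.

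At $\hat x$, inequality (7.2) gives $\|\hat x-x^*\|\le4\eta H$. Then $v=\hat e(\hat x)$ satisfies $\|v-f\|\le4c\eta H+3\eta\le4\eta H$.

One repetition in §6 costs $O(mI)$ operations and $3|S|$ evaluations of $h$, and $Lm\le M$. Computing (7.1) for all coordinates costs $O(KM)$ per query. Drawing the sample costs $O(MI)$. ∎

The next statement, and no other, relies on an outside algorithm. We use Theorem 4.1 of Fearnley (2026) as a black box, in this form: *there is a solver whose numbers of queries and operations are polynomial in $M$ and $\log(2H/\eta)$.* The length of $c$ is immaterial, because $c$ may be increased until $H$ is a power of two.

COROLLARY. *Given that solver, consider a finite Markov decision process or turn-based zero-sum stochastic game with returns in $[0,1]$ that satisfies (2.2) and is presented as above. Let $\epsilon_0,\alpha_0\in(0,1)$. With probability at least $1-\alpha_0$, one can compute $f$ to within $\epsilon_0$ at every state, together with $\epsilon_0$-optimal stationary policies, in*

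$$I\cdot\operatorname{poly}\Big(D,\ \frac1\beta,\ \log\frac{2AH}{\epsilon_0\alpha_0}\Big)$$

*operations. For simultaneous-move games one must in addition solve $|S|$ times such a polynomial number of matrix games with $A$ entries.*

PROOF. Take $\eta=\epsilon_0/(8H^2)$. Policies greedy with respect to $v$ are $2H\|v-f\|$-optimal, by (2.1). By (6.2), $K$ grows only polynomially in $\log(1/\alpha)$. We can therefore arrange $(K+2)\alpha\le\alpha_0$ with $\log(1/\alpha)=O(\log(2ADH/(\alpha_0\beta\eta)))$. In the first two cases an evaluation of $h$ costs $O(A)$, and $|S|A\le I$. Apply Theorem 7.1. ∎

**8. Extensions and limitations.** (1) Only the stated properties of $h$ were used. The results therefore cover robust models with finitely many transition scenarios per action, each satisfying (2.2). For Markov decision processes and games, bounded returns of either sign reduce to returns in $[0,1]$ by an affine change. Relative errors then refer to the changed model.

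(2) Nothing is gained when $D$ is comparable to $|S|$, as for a deterministic cycle. In continuous models $D$ can grow exponentially with the dimension, as Bray (2022) emphasizes for Rust's method.

(3) The constants have not been optimized, and no claim is made about practical speed. The bounds of §7 count arithmetic operations rather than bit operations.

(4) Three questions remain open. We do not know whether a frame that fits every function can have size polynomial in $A$ and $D$. We do not know whether the fixed size of Theorem 5.1 can be combined with the logarithmic cost of precision in Theorem 6.1. Nor have we treated models in which (2.2) holds only after several transitions.

**References**

[1] Akian, M., Gaubert, S., Qu, Z. and Saadi, O. (2019). Solving Ergodic Markov Decision Processes and Perfect Information Zero-Sum Stochastic Games by Variance Reduced Deflated Value Iteration. arXiv:1909.06185.

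[2] Arora, S., Hazan, E. and Kale, S. (2012). The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory Comput.* **8** 121–164.

[3] Azouani, A., Olson, E. and Titi, E. S. (2014). Continuous Data Assimilation Using General Interpolant Observables. *J. Nonlinear Sci.* **24** 277–304.

[4] Bertsekas, D. P. and Castañon, D. A. (1989). Adaptive Aggregation Methods for Infinite Horizon Dynamic Programming. *IEEE Trans. Automatic Control* **34** 589–598.

[5] Bray, R. L. (2022). A Comment on "Using Randomization to Break the Curse of Dimensionality." *Econometrica* **90** 1915–1929.

[6] Chen, X., Li, Y. and Yannakakis, M. (2024). Computing a Fixed Point of Contraction Maps in Polynomial Queries. *Proc. 56th STOC.* arXiv:2403.19911.

[7] Chow, C.-S. and Tsitsiklis, J. N. (1991). An Optimal One-Way Multigrid Algorithm for Discrete-Time Stochastic Control. *IEEE Trans. Automatic Control* **36** 898–914.

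[8] Denardo, E. V. (1967). Contraction Mappings in the Theory Underlying Dynamic Programming. *SIAM Rev.* **9** 165–177.

[9] Fearnley, J. (2026). How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time. arXiv:2612.02217.

[10] Frieze, A. and Kannan, R. (1999). Quick Approximation to Matrices and Applications. *Combinatorica* **19** 175–220.

[11] Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2024). Truncated Variance Reduced Value Iteration. *Adv. Neural Information Processing Systems* **37**.

[12] Lee, J., Rakhsha, A., Ryu, E. K. and Farahmand, A.-m. (2025). Deflated Dynamics Value Iteration. *Trans. Machine Learning Res.* arXiv:2407.10454.

[13] Littlestone, N. and Warmuth, M. K. (1986). Relating Data Compression and Learnability. Technical report, University of California, Santa Cruz.

[14] McShane, E. J. (1934). Extension of Range of Functions. *Bull. Amer. Math. Soc.* **40** 837–842.

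[15] O'Cinneide, C. A. (1993). Entrywise Perturbation Theory and Error Analysis for Markov Chains. *Numer. Math.* **65** 109–120.

[16] Rust, J. (1997). Using Randomization to Break the Curse of Dimensionality. *Econometrica* **65** 487–516.

[17] Solan, E. (2003). Continuity of the Value of Competitive Markov Decision Processes. *J. Theoret. Probab.* **16** 831–845.

[18] Soleymani, A. and Farina, G. (2026). A Quasipolynomial Algorithm for $\ell_\infty$ Contractions. arXiv:2610.30122.

[19] van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021). Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances. *Proc. 53rd STOC.*

[20] Van Roy, B. (2006). Performance Loss Bounds for Approximate Value Iteration with State Aggregation. *Math. Oper. Res.* **31** 234–244.

[21] Whitt, W. (1978). Approximations of Dynamic Programs, I. *Math. Oper. Res.* **3** 231–243.
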